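# A Short Correctness Proof for the Recursive Floyd-Warshall Algorithm

Claude

*Autonomous unpublished manuscript*

**Index terms:** Cache-Oblivious Algorithms, Graph Algorithms, Shortest Path, Floyd-Warshall Algorithm, Program Correctness

## Abstract

Park, Penner, and Prasanna showed that their recursive, in-place implementation of the Floyd-Warshall algorithm computes all-pairs shortest paths in graphs without negative cycles. In this paper, we give a short proof of their theorem. The order of the eight recursive calls is given by one exclusive-or formula. The formula shows that each update runs after the updates it needs, and the textbook induction on the largest intermediate vertex then completes the proof. The argument covers any number of vertices, any base case size, and negative edge weights. For completeness, we also prove the matching upper and lower bounds of order $N^3/\sqrt{C}$ on processor-memory traffic by standard counting, for $N$ vertices and a cache of $C<N^2$ words. The upper bound assumes a fully associative LRU cache that can hold a base case. The lower bound applies to programs that perform all $N^3$ updates.

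## 1. Introduction

The iterative Floyd-Warshall algorithm sweeps an $N\times N$ matrix $N$ times, and so makes poor use of a cache. Park, Penner, and Prasanna [12] rearranged its updates into a cache-oblivious recursion. Their main theorem (Theorem 3.1 of [12], restated as Theorem 1 of its appendix) says that the recursion still computes all shortest paths. As usual, the graph must have no negative cycle.

The theorem needs proof because the recursion does not reproduce the intermediate values of the iterative algorithm. Its three matrix arguments may coincide, and an update may read an entry that is many iterations ahead. The proof in [12] deals with this by comparing the two programs. It uses a claim about reading entries that are ahead, three lemmas for the different ways the arguments can overlap, and a final induction on the problem size. Twelve code segments are compared along the way.

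Our proof never asks what a recursive call computes. It asks only which of two updates runs first. That question does not involve the matrix entries or the overlap of the arguments, and it is answered by comparing two three-bit numbers. The whole proof consists of this comparison (Claim 1) and the induction that is already needed for the iterative algorithm (Theorem 3.1).

Section 2 reviews earlier proofs and the ideas we borrow. Section 3.1 gives the correctness proof, Section 3.2 gives the traffic bounds, and Section 3.3 applies the proof to the tiled implementation. Section 4 concludes.

## 2. Related Work

The closest work after [12] is that of Chowdhury and Ramachandran [3]. They study the same recursion, under the name I-GEP, for a general class of triply nested loops. They determine exactly which version of each operand an update reads, in terms of aligned subintervals of the index range. For the full recursion, the ordering stated in our Claim 1 can be recovered from their results, so we do not claim that fact as new. Our contribution is its direct proof from Equation 1, which makes the description of operand versions unnecessary.

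D'Alberto and Nicolau [4] give a related algorithm, R-Kleene, built from two recursive closures and six min-plus products. The recursion of [12] can also be justified along these algebraic lines. That route needs the block formula for the closure of a matrix, an argument about products whose output overwrites an input, and a trace of the four quadrants through the eight calls. Our proof needs none of these steps.

Splitting a path at its largest intermediate vertex is the classical argument for the algorithms of Floyd [5] and Warshall [14]. Agrawal and Jagadish [1] used precedence constraints to justify reorderings of Warshall's algorithm. Hide, Kumabe, and Maehara [7] and Koo [10] used path splitting to analyze permuted loop orders. Our deduction of Theorem 3.1 from Claim 1 follows this pattern.

The methods of Section 3.2 are not new. The upper bound is the argument of [6] and [12]. The lower bound uses the segment method of Hong and Kung [8] in the form given by Irony, Toledo, and Tiskin [9], which Ballard et al. [2] extended to shortest paths. Its counting step is a special case of the Loomis-Whitney inequality [11], which we prove in place. No proof below depends on a cited result.

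## 3. Analysis of the Floyd-Warshall Implementations

Let $G$ be a directed graph on the vertices $1,\dots,N$, with weights $w_{ij}\in\mathbb{R}\cup\{\infty\}$ and no negative cycle. We treat a missing edge as an edge of weight $\infty$. A *walk* has at least one edge, and a *path* is a walk whose intermediate vertices are distinct. Let $\delta_{ij}$ be the least weight of a walk from $i$ to $j$. This weight is attained by a path, since cutting out a closed subwalk never increases the weight. With the usual convention $w_{ii}=0$, the number $\delta_{ij}$ is the distance from $i$ to $j$.

Each implementation keeps a single matrix $D=(d_{ij})$, initially $(w_{ij})$. *Update* $(i,j,k)$ is the assignment

$$d_{ij}\leftarrow\min(d_{ij},\ d_{ik}+d_{kj}).$$

### 3.1. Correctness of the Recursive Implementation

Figure 1 shows the algorithm of [12], with each call named by its three index ranges. The matrix arguments `A`, `B`, `C` of [12] are the submatrices $D[I,J]$, $D[I,K]$, $D[K,J]$. A range $I$ splits into $I_0$, its first $\lceil |I|/2\rceil$ elements, and the remainder $I_1$. The initial call has $I=J=K=\{1,\dots,N\}$. The base case may be chosen by any rule that makes the recursion terminate.

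```
FWR(I, J, K)

if (base case)
    for k in K, in increasing order
        for i in I
            for j in J
                update (i, j, k)
else                     // position    arguments in [12]
    FWR(I0, J0, K0)      // 0 = 000     A11, B11, C11
    FWR(I0, J1, K0)      // 1 = 001     A12, B11, C12
    FWR(I1, J0, K0)      // 2 = 010     A21, B21, C11
    FWR(I1, J1, K0)      // 3 = 011     A22, B21, C12
    FWR(I1, J1, K1)      // 4 = 100     A22, B22, C22
    FWR(I1, J0, K1)      // 5 = 101     A21, B22, C21
    FWR(I0, J1, K1)      // 6 = 110     A12, B12, C22
    FWR(I0, J0, K1)      // 7 = 111     A11, B12, C21
```

**Figure 1:** The recursion of [12], written with index ranges

The eight subcalls partition $I\times J\times K$, so every update runs exactly once. Reading down the figure, the subcall on $(I_x,J_y,K_z)$ has position

$$p(x,y,z)=4z+2(x\oplus z)+(y\oplus z), \tag{1}$$

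where $\oplus$ is exclusive or.

**Claim 1:** If $h<k$, then updates $(i,k,h)$ and $(k,j,h)$ both run before update $(i,j,k)$.

**Proof:** Take the deepest call that contains both $(i,k,h)$ and $(i,j,k)$. If it is a base case, its outer loop reaches $h$ before $k$.

Otherwise, let $v'\in\{0,1\}$ be the half into which vertex $v$ falls at this depth. This bit is the same in all three coordinates, because all three are halved by the same rule. The two updates go to different subcalls, at positions $p(i',k',h')$ and $p(i',j',k')$. Since $h<k$ and both lie in $K$, we have $h'\le k'$. If $h'<k'$, the first position is below 4 and the second is not. If $h'=k'$, the first position is the second with the last term of Equation 1 replaced by 0. In both cases $(i,k,h)$ goes to the earlier subcall.

The argument for $(k,j,h)$ is the same, with the middle term of Equation 1 replaced by 0. ■

**Theorem 3.1:** If $G$ has no negative cycle, the algorithm of Figure 1 ends with $d_{ij}=\delta_{ij}$ for all $i$ and $j$.

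**Proof:** The entry $d_{ij}$ never increases, and it is always the weight of some walk from $i$ to $j$. So it suffices to show that $d_{ij}\le w(P)$ at the end, for every path $P$ from $i$ to $j$. If $P$ is a single edge, this holds from the start. For the other paths we prove the following by induction on $k$.

> If $P$ is a path from $i$ to $j$ with largest intermediate vertex $k$, then $d_{ij}\le w(P)$ once update $(i,j,k)$ has run.

Cut $P$ at $k$ into a path $P_1$ from $i$ to $k$ and a path $P_2$ from $k$ to $j$. If $P_1$ is a single edge, then $d_{ik}\le w(P_1)$ from the start. Otherwise its largest intermediate vertex is some $h<k$, and by induction $d_{ik}\le w(P_1)$ once $(i,k,h)$ has run. By Claim 1, this happens before $(i,j,k)$ runs. In the same way, $d_{kj}\le w(P_2)$ before $(i,j,k)$ runs. That update therefore leaves

$$d_{ij}\le w(P_1)+w(P_2)=w(P).\qquad\blacksquare$$

The iterative algorithm is the special case of Figure 1 in which the initial call is a base case. Hence the recursive and iterative algorithms return the same matrix, which is the form of the theorem stated in the appendix of [12].

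### 3.2. Processor-Memory Traffic

We now recover the traffic bounds that accompany the main theorem in [12]. The cache is fully associative, holds $C<N^2$ words, and starts empty. Each matrix entry takes one word, and an update needs its three entries in the cache. We measure traffic by the number of matrix entries loaded. Counting write-backs as well would at most double the upper bound.

**Theorem 3.2:** Let $N=2^nB$, let the recursion stop at ranges of size $B$, and let $3B^2\le C<N^2$. With least-recently-used (LRU) replacement, the algorithm of Figure 1 loads fewer than $11N^3/\sqrt{C}$ entries.

**Proof:** Let $b$ be the largest of $B,2B,\dots,N$ with $3b^2\le C$. Then $b<N$, so $12b^2>C$. A call on ranges of size $b$ touches at most $3b^2\le C$ entries, so under LRU it loads none of them twice. There are $(N/b)^3$ such calls. The total is at most $3N^3/b<3\sqrt{12}\,N^3/\sqrt{C}$, and $3\sqrt{12}<11$. ■

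The algorithm does not refer to $C$. So in a hierarchy where level $\ell$ holds the $C_\ell$ most recently used entries, the bound holds simultaneously at every level with $3B^2\le C_\ell<N^2$. Other values of $N$ are handled by padding with isolated vertices, which at most doubles $N$.

**Lemma 3.1:** If $C<N^2$, a program that performs all $N^3$ updates, in any order and with any replacement policy, loads at least $N^3/\sqrt{32C}$ entries.

**Proof:** Let $L$ be the number of loads. Every entry is loaded, so $L\ge N^2>C$. We can therefore cut the run into $\lceil L/C\rceil\le 2L/C$ segments with at most $C$ loads each.

Fix a segment, and let $S$ be the set of matrix positions that are in the cache at some time during it. Then $|S|\le 2C$. Let $r_i$ be the number of positions of $S$ in row $i$. An update $(i,j,k)$ in the segment needs $(i,j)$, $(i,k)$, and $(k,j)$ to lie in $S$. For fixed $i$, the first two conditions allow at most $r_i^2$ pairs $(j,k)$, and the third allows at most $|S|$. The number of distinct updates in the segment is thus at most

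$$\sum_i\min(r_i^2,|S|)\le\sum_i r_i\sqrt{|S|}=|S|^{3/2}\le(2C)^{3/2}.$$

Summing over the segments gives $N^3\le(2L/C)(2C)^{3/2}=L\sqrt{32C}$. ■

Theorem 3.2 and Lemma 3.1 together give the optimality statement of [12].

**Theorem 3.3:** Under the hypotheses of Theorem 3.2, the traffic of the recursive implementation is $\Theta(N^3/\sqrt{C})$. This is optimal up to a constant factor among programs that perform the $N^3$ Floyd-Warshall updates.

### 3.3. Correctness of the Tiled Implementation

The proof of Theorem 3.1 applies to every ordering of the $N^3$ updates that satisfies Claim 1. An example is the tiled implementation of [12] and [13], which cuts $1,\dots,N$ into consecutive ranges and runs one round for each range $K$, in increasing order. In that round, tile $(I,J)$ is processed by the base case loops on $(I,J,K)$. Tile $(K,K)$ goes first, then the other tiles in its row and column, and then the remaining tiles.

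Let $i\in I$, $j\in J$, $k\in K$, and $h<k$. If $h\notin K$, updates $(i,k,h)$ and $(k,j,h)$ belong to an earlier round than $(i,j,k)$. If $h\in K$, they belong to tiles $(I,K)$ and $(K,J)$ of the same round. Each of these tiles either precedes $(I,J)$ or equals it, and in the latter case the outer loop reaches $h$ before $k$. So Claim 1 holds, and the tiled implementation is correct on graphs without negative cycles.

## 4. Conclusion

We have proved the correctness theorem of Park, Penner, and Prasanna, for graphs without negative cycles, from one formula for the order of the recursive calls. The formula shows that updates $(i,k,h)$ and $(k,j,h)$ precede $(i,j,k)$ whenever $h<k$. The classical proof of the Floyd-Warshall algorithm needs nothing more from the ordering, so the same induction covers the iterative, recursive, and tiled implementations.
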